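# Exact Thresholds and Minimax Optimality of Vector Segmentation in Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest neighbor classifier can be run separately on $c$ segments of a $d$-dimensional feature vector, with a final vote among the segments. Gripon, Hacene, Löwe and Vermet proposed a model with two-valued noise to explain why an intermediate $c$ can succeed where $c=1$ and $c=d$ fail. We give necessary and sufficient conditions for this phenomenon, for general noise and without moment assumptions. If one coordinate in $l$ is informative and the noise has a small truncated fourth moment $\theta$, then some segmentation is consistent exactly when $\theta l^2\ll d$. Its error exponent $(d/l)\log(1+1/(\theta l))$ is minimax optimal among all classifiers, up to a constant factor. We also find the exact thresholds for $c=1$ and $c=d$, which corrects the earlier theorem, and we show how to choose $c$ from the data.

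## 1. Introduction

Features computed by a pretrained network are often reused for a new task with few labelled examples. Nearest neighbor search suits this setting because it needs no training, but many of the features carry only noise for the new task. One remedy is to cut the vectors into segments, as in product quantization [2], and let each segment vote. This is related to voting over feature subsets [3] and to the median of means [4].

Gripon, Hacene, Löwe and Vermet [1] observed experimentally that an intermediate number $c$ of segments is best. In their main result, Theorem 3.7, two classes differ in every $l$-th coordinate, and each noise entry equals $N$ with probability $p$ and $0$ otherwise. They show that $c=d/l$ succeeds if $pl\to0$. They also state that $c=1$ and $c=d$ fail under further conditions, which include $l\le d^{1/4}$. These two failure statements are incorrect as they stand (see Remark 4.2).

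The closest results for other classifiers are due to Hall and coauthors. Chan and Hall [5] threshold the data to zeros and ones before the search. For scalable marginal laws, signals of density $d^{-\beta}$ and noise exceedances of frequency $d^{-r}$, they obtain the classification boundary $r=2\beta-1$. On the scale of exponents, our threshold $\theta l^2\asymp d$ is this same line. Fourth moments appear in the analysis of truncated nearest neighbor rules in [6]. Hall and Pham [7] prove minimax optimality of a centroid classifier under finite fourth moments. These works do not treat segmentation.

We answer three questions.

- For exactly which noise laws and parameters does some $c$ succeed while $c=1$ and $c=d$ do no better than guessing?
- How small is the error of the best segmentation, and can another classifier do better?
- Can $c$ be chosen without knowing the model?

Section 2 defines the procedure. Section 3 answers the questions in Theorems 3.8, 3.9 and 3.10. Its main tool is a bound on the bias of one vote that holds for every noise law and every segment length. Section 4 applies the results to the model of [1], where the requirement $pl\to0$ is replaced by the sharp condition $pl^2\ll d$, and to heavy tails. Section 5 concludes.

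## 2. Classification by voting over segments

There are $K\ge2$ classes and a dictionary of $J=Kn$ words $w^1,\dots,w^J\in\mathbb R^d$, with $n$ words per class. Word $u$ has class $a(u)$. For $1\le c\le d$ put $b=d/c$ and
$$B_j=\{i:(j-1)b<i\le jb\},\qquad j=1,\dots,c.$$
Then $b/2\le|B_j|\le\lceil b\rceil\le2b$.

Given a test word $w$, segment $j$ votes for the class $U_j$ of the word nearest to $w$ in Euclidean distance on $B_j$. Ties are resolved by a uniformly random ordering of the classes, drawn independently for each segment. The output is the class with the most votes, with ties again broken uniformly. When $c$ divides $d$, this is the rule of [1]. There the dictionary is redrawn for each segment, which makes no difference when coordinates are independent.

We fix the true class $a$ of $w$; none of our bounds depends on it. Let $\mathrm{err}(c)$ be the probability that the output is not $a$. For $a'\ne a$ write
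$$Z_j^{a'}=\mathbb I_{U_j=a}-\mathbb I_{U_j=a'},\qquad Z^{a'}=\sum_{j=1}^cZ_j^{a'}.$$
We also put $\beta_j=\max_{1\le h\le K}|\mathbb P(U_j=h)-1/K|$.

Along a sequence of models, we call a rule *consistent* if its error tends to $0$, and *useless* if its error tends to $1-1/K$. We call it *intermediate* if all limit points of its error lie in $(0,1-1/K)$.

## 3. Regimes where segmentation is or is not useful

Let $d=kl$, and divide the coordinates into $k$ consecutive *strings* of length $l$. The words are
$$w^u=m_{a(u)}+Y^u,\qquad w=m_a+Y^0 .$$
We fix $A\ge2$ and make two assumptions.

**(M)** The base vectors of two distinct classes differ in at least one and at most $A$ coordinates of each string. Each nonzero difference has modulus in $[1,A]$.

**(N)** The columns $(Y_i^0,\dots,Y_i^J)$, $i=1,\dots,d$, are i.i.d., and their law is exchangeable.

The noise law may depend on $d$. The assumptions cover i.i.d. noise of any law. They also cover all models of [1, Section 3.2], including those with several classes, larger dictionaries or shared outlier positions.

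For a vector $x$ let $\operatorname{osc}x=\max_ux^u-\min_ux^u$. Let $\Delta_i$ be the oscillation of column $i$, and define
$$\theta(r)=\mathbb E\min(1,\Delta_1^4/r^2),\qquad\theta=\theta(1),\qquad\gamma^2=\frac{k^2}{\theta d}=\frac d{\theta l^2}.$$
We exclude the trivial case $\theta=0$. The function $\theta(r)$ is continuous and decreases to $0$, and $\theta(xr)\ge\theta(r)/x^2$ for $x\ge1$.

The symbols $C,\kappa,\theta_0$ denote positive constants depending only on $K,n,A$. The values of $C$ and $\kappa$ may change from line to line. We write $f\ll g$ for $f/g\to0$.

Let $S$ be the set of coordinates where the base vectors are not all equal. Each string contains at most $AK$ of them. The other coordinates are called *neutral*. With $\mu^u=m_{a(u)}-m_a$ and $V_i^u=(Y_i^u-Y_i^0)^2$,
$$(w_i^u-w_i)^2=V_i^u+2\mu_i^u(Y_i^u-Y_i^0)+(\mu_i^u)^2.\tag{1}$$

For independent symmetric variables $X_i$, truncation at $r$ and Chebyshev's inequality give
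$$\mathbb P\Big(\Big|\sum X_i\Big|>r\Big)\le\sum\mathbb E\min(1,X_i^2/r^2).\tag{2}$$
We also use Esseen's inequality [8]: for i.i.d. variables $X_i$ and $r>0$,
$$\sup_x\mathbb P\Big(x\le\sum_{i=1}^gX_i\le x+r\Big)\le\frac{C}{\sqrt{g\,\mathbb E\min(1,(X_1-X_2)^2/r^2)}},\tag{3}$$
where $C$ is absolute.

**Lemma 3.1.** *Let $u\ne v$ be dictionary indices, and let $W$ be a sum of $g$ independent copies of $\xi=V_1^u-V_1^v$. Put $\kappa_0=\frac9{16}(J+1)^{-3}$. For every $r>0$:*

1. $\mathbb P(|W|>r)\le g\theta(r)$;
2. $\sup_x\mathbb P(|W-x|\le r)\le C/\sqrt{g\theta(r)}$;
3. *if $0<\tau\le\kappa_0g\theta(r)$, then $\mathbb P(|W|\ge r\sqrt\tau/2)\ge\tau/(48(1+\tau))$.*

**Proof.** The variable $\xi$ is symmetric and $|\xi|\le\Delta_1^2$, so (2) gives part 1.

Take the two extreme entries of the column and any third entry. One extreme is within $\Delta_1/2$ of the third. Suppose that this extreme is in row $0$, the other extreme in row $u$, and the third entry in row $v$. Then $\xi\ge3\Delta_1^2/4$. A uniform permutation of the rows produces this arrangement with probability at least $(J+1)^{-3}$. Hence
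$$\mathbb E\min(1,\xi^2/r^2)\ge\kappa_0\theta(r).$$
For an independent copy $\xi'$, we have $|\xi-\xi'|\ge|\xi|$ with probability at least $1/2$ given $\xi$. So (3) gives part 2.

For part 3, let $\Sigma=\sum_i\min(1,\xi_i^2/r^2)$ and $\tau'=\mathbb E\Sigma\ge\tau$. Since $\mathbb E\Sigma^2\le\tau'+\tau'^2$, the Paley–Zygmund inequality gives $\mathbb P(\Sigma\ge\tau'/2)\ge\tau'/(4(1+\tau'))$. Given the $|\xi_i|$, the variable $W$ is a Rademacher sum. By the same inequality, $W^2\ge\frac12\sum\xi_i^2\ge r^2\Sigma/2$ with conditional probability at least $1/12$. $\square$

**Lemma 3.2.** *Suppose $c\to\infty$ and $\sum_j\beta_j=O(\sqrt c)$. If $\mathbb EZ^{a'}/\sqrt c\to0$ for all $a'\ne a$, the rule is useless. If these ratios are bounded below by a positive constant, it is intermediate.*

**Proof.** The votes are independent, and $\sum\beta_j=o(c)$. By Lindeberg's theorem, the vector $c^{-1/2}(Z^{a'}-\mathbb EZ^{a'})_{a'\ne a}$ converges in law to $(G_a-G_{a'})_{a'\ne a}$, where the $G_h$ are i.i.d. $\mathcal N(0,1/K)$. The ratios $\mathbb EZ^{a'}/\sqrt c$ are bounded. Along a subsequence where they have limits $z_{a'}$, the success probability tends to
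$$\mathbb P(G_a-G_{a'}+z_{a'}>0\text{ for all }a'\ne a).$$
This equals $1/K$ if all $z_{a'}$ vanish, and lies in $(1/K,1)$ if all are positive. $\square$

### 3.1. When no segmentation helps

We first bound the bias of one vote by a Lindeberg-type replacement argument. A large noise value at an informative coordinate can have a large effect through the cross term in (1). However, values of that size also occur at neutral coordinates, where they spread out the distances. These two effects balance, so no moment assumption is needed.

**Lemma 3.3.** *Let $l\ge4AK$ and $s_j=|S\cap B_j|$. For all $c$, $j$ and $a'\ne a$,*
$$-Cs_j\sqrt{\theta/b}\ \le\ \mathbb EZ_j^{a'}\ \le\ Cs_j/\sqrt{b\theta}.$$

**Proof.** Replace $m_{a'}$ by $m_a$ on $B_j$. Then $\mathbb EZ_j^{a'}=0$ by exchangeability. Restore the at most $s_j$ altered coordinates one at a time, keeping the noise and the tie-breaking order fixed.

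By (1), restoring coordinate $i$ changes the squared distances of the words of class $a'$ by at most $\rho=A^2+2A\Delta_i$, and leaves the others unchanged. The vote can therefore change only if, before this step, a word of class $a'$ and a word of another class have squared distances within $\rho$ of each other.

Condition on the columns in $S$. If $b\ge16AK$, then $s_j\le AK(|B_j|/l+2)\le|B_j|/2$, so $B_j$ has at least $b/4$ neutral coordinates. By Lemma 3.1(2) and a union bound over pairs of words, the vote changes with conditional probability at most
$$C/\sqrt{b\,\theta(\rho)}.\tag{4}$$
For $b<16AK$, the same bound holds trivially after enlarging $C$.

Suppose $\Delta_i<1/2$. Then $\rho\le2A^2$, so (4) is at most $C/\sqrt{b\theta}$. Moreover, by (1) and (M), the step increases the distance of every word of class $a'$. Thus it cannot decrease $Z_j^{a'}$.

Suppose $\Delta_i\ge1/2$. Then $\rho\le8A^2\Delta_i^2$. With $F(x)=\mathbb P(\Delta_1\ge x)$, we get $\theta(\rho)\ge\kappa\theta(\Delta_i^2)\ge\kappa F(\Delta_i)$. Since $\mathbb P(F(\Delta_i)\le y)\le y$,
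$$\mathbb E\big[F(\Delta_i)^{-1/2};\,\Delta_i\ge\tfrac12\big]\le\int_0^\infty\min\big(F(\tfrac12),z^{-2}\big)\,dz=2\sqrt{F(\tfrac12)}\le8\sqrt\theta.$$
So the probability that $\Delta_i\ge1/2$ and the vote changes is at most $C\sqrt{\theta/b}$.

As $\theta\le1$, each step changes $\mathbb EZ_j^{a'}$ by an amount in $[-C\sqrt{\theta/b},\,C/\sqrt{b\theta}]$. $\square$

The lemma implies $\beta_j\le Cs_j/\sqrt{b\theta}$. We have $\sum s_j\le AKk$, and $s_j\le4AKk/c$ when $c\le k$. Hence there is a constant $C_0$ such that
$$\sum_j\beta_j\le C_0\gamma\sqrt c\quad\text{for all }c,\qquad\beta_j\le C_0\gamma/\sqrt c\quad\text{for }c\le k.\tag{5}$$

**Proposition 3.4.**

1. *If $l\to\infty$ and $\gamma\to0$, then every choice of $c$ is useless.*
2. *If $k\ge C$ and $\theta l\ge C$, then $\mathrm{err}(c)\ge e^{-C(1+\gamma^2)}$ for every $c$.*

**Proof.** For part 1, pass to a subsequence on which $c$ is constant or tends to infinity. In the first case, (5) shows that the independent votes are asymptotically uniform. In the second case, apply (5) and Lemma 3.2.

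For part 2, fix $a'\ne a$, and put $x=2C_0\gamma+2$ and $c_1=(2Kx)^2$.

Suppose $c\ge c_1$. By (5), $\sum\beta_j\le c/(4K)$. So for at least $c/2$ indices $j$, each of the values $\pm1$ of $Z_j^{a'}$ has probability at least $1/(2K)$. For each such $j$, move mass $x/\sqrt c\le1/(2K)$ from $+1$ to $-1$. Call the resulting product law $\mathbb P'$. Then
$$\mathbb E'Z^{a'}\le(2C_0\gamma-x)\sqrt c=-2\sqrt c,$$
so $\mathbb P'(Z^{a'}<0)\ge3/4$ by Chebyshev's inequality. Also $\mathbb E(d\mathbb P'/d\mathbb P)^2\le(1+4Kx^2/c)^c$. The Cauchy–Schwarz inequality now gives
$$\mathrm{err}(c)\ge\mathbb P(Z^{a'}<0)\ge\tfrac9{16}e^{-4Kx^2}.$$

Suppose $c<c_1$. Choose a multiple $c'$ of $c$ in $[c_1,2c_1]$, so that the $c'$-segmentation refines the $c$-segmentation. Since $\gamma^2=k/(\theta l)$, our hypotheses give $c'\le k$. By (5), each fine segment votes for $a'$ with probability at least $1/(2K)$. By exchangeability, a fixed word $v$ of class $a'$ is therefore among the nearest words on that segment with probability at least $1/(2J)$.

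If this happens on all fine segments, then $v$ is among the nearest words on all coarse segments, because squared distances add. All coarse votes then go to $a'$ with probability at least $K^{-c}$. Thus $\mathrm{err}(c)\ge(2JK)^{-2c_1}$. $\square$

### 3.2. When segmentation helps

We now prove a matching upper bound. When $\theta l$ is large, it uses segments much shorter than a string, most of which contain no informative coordinate. Put $C_1=8K(256+16n)$, take $\theta_0\le1/C_1$, and define for $0<\vartheta\le\theta_0$
$$c_*(\vartheta)=\max\big(k,\lceil C_1\vartheta d\rceil\big),\qquad\mathcal E(\vartheta)=k\log\Big(1+\frac1{\vartheta l}\Big).$$
Note that $c_*(\vartheta)\le d$ and $c_*(\vartheta)\le C(k+\vartheta d)$.

**Proposition 3.5.** *Let $\theta\le\vartheta\le\theta_0$. For every $c\ge c_*(\vartheta)$ and $a'\ne a$,*
$$\mathbb EZ^{a'}\ge\frac k{4K},\qquad\mathrm{err}(c)\le K\exp\Big(-\frac{k^2}{32K^2c}\Big).\tag{6}$$
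*Moreover, $\mathrm{err}(c_*(\vartheta))\le Ke^{-\kappa\mathcal E(\vartheta)}$.*

**Proof.** Suppose $m_{a'}$ and $m_a$ differ somewhere on $B_j$. Fix a word $u$ of class $a$. For a word $v$ of class $a'$, consider the squared distance of $v$ minus that of $u$ on $B_j$.

A coordinate where the two base vectors differ contributes at least $(3/4)^2-(1/4)^2=1/2$, provided $\Delta_i\le1/4$. This proviso fails with probability at most $256\theta$. By Lemma 3.1(1), the other coordinates together contribute at least $-1/4$, except with probability $16|B_j|\theta$. Therefore
$$\mathbb P(U_j=a')\le(256+16n)|B_j|\theta\le\frac{C_1b\vartheta}{4K}\le\frac1{4K}.\tag{7}$$

All classes whose base vectors agree with $m_a$ on $B_j$ receive the vote with the same probability. By (7), this probability is at least $3/(4K)$. So $\mathbb EZ_j^{a'}\ge1/(2K)$ if $m_{a'}$ and $m_a$ differ on $B_j$, and $\mathbb EZ_j^{a'}=0$ otherwise. A segment meets at most two strings, so the first case occurs at least $k/2$ times. This gives the first part of (6). Hoeffding's inequality gives the second.

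Let $\delta=1/(2C_1^2)$. If $\vartheta l>\delta$, then $\mathcal E(\vartheta)\le k/(\vartheta l)\le Ck^2/c_*(\vartheta)$, and the last claim follows from (6). If $\vartheta l\le\delta$, then $c_*(\vartheta)=k$. An error requires at least $k/2$ wrong votes, so (7) gives
$$\mathrm{err}(k)\le2^k\Big(\frac{C_1\vartheta l}4\Big)^{k/2}\le\Big(\frac{\vartheta l}2\Big)^{k/4}\le e^{-\mathcal E(\vartheta)/4}.\qquad\square$$

Next we locate the thresholds of the two extreme rules.

**Proposition 3.6.** *Let $\theta\le\theta_0$, $d\to\infty$ and $l^2/d\to t\in[0,\infty]$. The rule $c=d$ is consistent if $t=0$, intermediate if $0<t<\infty$, and useless if $t=\infty$.*

**Proof.** We have $k^2/d=d/l^2$, so (6) settles the case $t=0$. At neutral coordinates $\beta_j=0$. Hence $\sum\beta_j\le AKk$ and $k/(4K)\le\mathbb EZ^{a'}\le AKk$. Lemma 3.2 settles the other two cases. $\square$

**Proposition 3.7.** *Let $l\to\infty$ and $d\,\theta(k)\to t\in[0,\infty]$. The rule $c=1$ is consistent if $t=0$, intermediate if $0<t<\infty$, and useless if $t=\infty$.*

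**Proof.** We may assume that at least $d/2$ coordinates are neutral. By (1), $\|w^u-w\|^2=\|\mu^u\|^2+R^u+H^u$, where
$$R^u=\sum_{i\notin S}V_i^u,\qquad H^u=\sum_{i\in S}\big(V_i^u+2\mu_i^u(Y_i^u-Y_i^0)\big).$$
The vector $R$ is exchangeable. The term $\|\mu^u\|^2$ vanishes for class $a$ and lies in $[k,A^3k]$ for the other classes.

Splitting according to whether $\Delta_1^2>r$ gives $\mathbb E\min(1,\Delta_1^2/r^2)\le\theta(r)+\sqrt{\theta(r)}/r$. The variables $Y_i^u-Y_i^0$ are symmetric, so (2) and Lemma 3.1(1) yield
$$\mathbb P(\operatorname{osc}H>r)\le Ck\big(\theta(r)+\sqrt{\theta(r)}/r\big).\tag{8}$$
In particular, $\operatorname{osc}H/k\to0$ in probability when $t<\infty$.

*Case $t=0$.* Lemma 3.1(1) shows that $\operatorname{osc}R/k\to0$ in probability as well. Hence the rule is consistent.

*Case $t=\infty$.* Choose $r\ge k$ such that $d\theta(r)=M:=\min(d\theta(k),\sqrt l)$. Then $M\to\infty$, and the right side of (8) is at most $C(M/l+\sqrt{M/d})\to0$. By Lemma 3.1(2), all gaps $|R^u-R^v|$ exceed $(A^3+1)r$, except with probability $C/\sqrt M$. So with probability tending to one, the nearest word is the unique minimizer of $R$. By exchangeability the rule is useless.

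*Case $0<t<\infty$: the rule beats guessing.* Choose $u_*$ uniformly among the minimizers of $R$. It is uniform on $\{1,\dots,J\}$ and independent of $\operatorname{osc}R$. On the event $\operatorname{osc}H\le k/3$, the decision is correct if $a(u_*)=a$ or if $\operatorname{osc}R\le k/3$. The success probability is thus at least
$$\tfrac1K+\big(1-\tfrac1K\big)\mathbb P(\operatorname{osc}R\le k/3)-o(1).$$

Split the neutral coordinates into $g$ groups of size at most $2d/g$, and write $R=R_1+\dots+R_g$ accordingly. For a large fixed $g$, Lemma 3.1(1) gives $\mathbb P(\operatorname{osc}R_h\le k/3)\ge1/2$ for each $h$. Permute the entries of each $R_h$ independently and uniformly, which preserves the joint law. With probability at least $(J!)^{-g}$, each $R_h$ is then ordered oppositely to the sum of its predecessors. Oppositely ordered vectors satisfy $\operatorname{osc}(x+y)\le\max(\operatorname{osc}x,\operatorname{osc}y)$. Hence $\mathbb P(\operatorname{osc}R\le k/3)\ge(2\cdot J!)^{-g}$.

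*Case $0<t<\infty$: the error stays positive.* Now split the neutral coordinates into $ng$ groups of size at least $d/(3ng)$. Put $\tau=\kappa_0t/(4ng)$, and fix $g$ so large that $g\sqrt\tau/2>A^3+1$. Assign $g$ groups to each word of class $a$, and fix a word $v$ of another class.

Consider the event that every group sum has oscillation at least $k\sqrt\tau/2$, attains its minimum at $v$, and attains its maximum at the assigned word. By Lemma 3.1(3) and exchangeability, its probability is eventually at least $(\tau/(48J^2(1+\tau)))^{ng}$. On this event, $R^u-R^v>(A^3+1)k$ for every word $u$ of class $a$. The decision is then wrong as soon as $\operatorname{osc}H\le k$. $\square$

Call segmentation *decisive* if $c=1$ and $c=d$ are useless while some choice of $c$ is consistent. The propositions combine into our main result.

**Theorem 3.8.** *Assume (M) and (N), with $k,l\to\infty$ and $0<\theta\le\theta_0$.*

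1. *The rule $c=d$ is consistent if and only if $l^2\ll d$. It is useless if and only if $l^2\gg d$.*
2. *The rule $c=1$ is consistent if and only if $d\,\theta(d/l)\to0$. It is useless if and only if $d\,\theta(d/l)\to\infty$.*
3. *Some choice of $c$ is consistent if and only if $\theta l^2\ll d$, and then $c_*(\theta)$ is such a choice. All choices are useless if and only if $\theta l^2\gg d$.*

*In particular, segmentation is decisive if and only if*
$$\theta l^2\ll d\ll l^2\qquad\text{and}\qquad d\,\theta(d/l)\to\infty.\tag{9}$$
*Moreover, whenever $k\ge C$ and $\theta l\ge C$,*
$$\exp\Big(-C-\frac{Cd}{\theta l^2}\Big)\le\min_{1\le c\le d}\mathrm{err}(c)\le K\exp\Big(-\frac{\kappa d}{\theta l^2}\Big).$$

**Proof.** Parts 1 and 2 follow from Propositions 3.6 and 3.7 by passing to subsequences.

For part 3 we may likewise assume that $\gamma$ converges in $[0,\infty]$. If $\gamma\to\infty$, then $\mathcal E(\theta)\ge k/(1+\theta l)\ge\frac12\min(k,\gamma^2)\to\infty$, and Proposition 3.5 applies. If $\gamma\to0$, Proposition 3.4(1) applies.

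If the limit is finite and positive, then $\theta l=k/\gamma^2\to\infty$, so no $c$ is consistent by Proposition 3.4(2). In this case $c_*(\theta)\asymp k^2$. By (5), (6) and Lemma 3.2, the choice $c_*(\theta)$ is intermediate, hence not useless.

The last display follows from Propositions 3.4(2) and 3.5, since $\mathcal E(\theta)\ge\gamma^2/2$ when $\theta l\ge1$. $\square$

Theorem 3.8 compares segmentations with each other, for each noise law. We now compare them with arbitrary classifiers. Let $\mathcal M(\vartheta)$ consist of all choices of base vectors, noise law and true class that satisfy (M), (N) and $\theta\le\vartheta$. As in [7], the lower bound uses a random signal that resembles the noise.

**Theorem 3.9.** *For $l\ge K$ and $0<\vartheta\le\theta_0$,*
$$\tfrac14e^{-C\mathcal E(\vartheta)}\le\inf_\psi\sup_{\mathcal M(\vartheta)}\mathbb P(\psi\ne a)\le\sup_{\mathcal M(\vartheta)}\mathrm{err}(c_*(\vartheta))\le Ke^{-\kappa\mathcal E(\vartheta)}.$$
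*The infimum is over all, possibly randomized, functions $\psi$ of the labelled dictionary and the test word. For $n=1$, the lower bound already holds for noise with i.i.d. entries.*

**Proof.** The upper bound is Proposition 3.5.

For the lower bound put $\lambda=\vartheta/\binom{J+1}n$. Let column $i$ be $\sum_I\Pi_{I,i}\mathbf 1_I$, where $I$ runs over the $n$-element subsets of $\{0,\dots,J\}$ and the $\Pi_{I,i}$ are i.i.d. Poisson with mean $\lambda$. This law is exchangeable. A column is nonzero with probability at most $\vartheta$, so $\theta\le\vartheta$. For $n=1$ the entries are i.i.d.

Let $\nu$ have a single $1$ in each string, at independent uniform positions, and zeros elsewhere. For $h\ge3$, let $m_h$ equal $-1$ at position $h$ of each string and $0$ elsewhere. Consider the two hypotheses
$$(m_1,m_2,a)=(0,\nu,1)\qquad\text{and}\qquad(m_1,m_2,a)=(\nu,0,2).$$
Both satisfy (M).

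Let $I_1$ and $I_2$ be the index sets of classes $1$ and $2$. The data are a fixed function of the pair $(m_1+\Pi_{I_1},\,m_2+\Pi_{I_2})$ and of the remaining Poisson variables, which are independent of this pair. Under the two hypotheses the pair has laws $P\otimes Q$ and $Q\otimes P$. Here $P$ is the law of $\Pi_{I_1}$, and $Q$ is the law of $\nu+\Pi_{I_1}$.

The density $dQ/dP$ is a product of $k$ factors $L$, each equal to the sum over one string divided by $\lambda l$. Under $P$ we have $\mathbb EL=1$ and $\mathbb EL^2=1+1/(\lambda l)$. Hölder's inequality gives $\mathbb E\sqrt L\ge(\mathbb EL^2)^{-1/2}$. The Hellinger affinity of the two laws of the pair is therefore
$$\alpha=(\mathbb E\sqrt L)^{2k}\ge\big(1+1/(\lambda l)\big)^{-k}.$$
By Le Cam's inequality [9, Lemma 2.3], the two error probabilities of any test sum to at least $\alpha^2/2$. Finally, $k\log(1+1/(\lambda l))\le\binom{J+1}n\mathcal E(\vartheta)$. $\square$

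The choice $c_*$ depends on $l$ and $\theta$. To avoid this, let $\mathcal G$ consist of $d$ and the powers of two below it. For each $c\in\mathcal G$, define the *margin* as the difference between the two largest vote counts, divided by $\sqrt c$. Output the decision of a $c$ with the largest margin. This rule has no parameters. A standardized statistic is used in a similar way to select the threshold in [5].

**Theorem 3.10.** *If $\theta_0$ is small enough, $\theta\le\theta_0$ and $l\ge4AK$, this rule errs with probability at most*
$$K(2+\log_2d)\exp\Big(-\frac{\kappa d}{l+\theta l^2}\Big).$$
*It is therefore consistent when $d\gg(l+\theta l^2)\log\log d$.*

**Proof.** Write $c_*=c_*(\theta)$ and $x=k/(16K\sqrt{2c_*})$. Then $x^2\ge\kappa d/(l+\theta l^2)$. Choose $c_0\in\mathcal G\cap[c_*,2c_*]$. By (6), $\mathbb EZ^{a'}/\sqrt{c_0}\ge4x$ for this segmentation.

For every $c$, Lemma 3.3 gives $\mathbb EZ^{a'}/\sqrt c\ge-Ck\sqrt{\theta/d}$. Since $c_*\le d$, this is at least $-x$ when $\theta_0$ is small.

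By Hoeffding's inequality, $Z^{a'}\ge\mathbb EZ^{a'}-x\sqrt c$ for all $a'\ne a$ and $c\in\mathcal G$, except with probability $K|\mathcal G|e^{-x^2/2}$. On this event, $c_0$ decides correctly with margin at least $3x$. Any $c$ that outputs some $a'\ne a$ has margin at most $-Z^{a'}/\sqrt c\le2x$. $\square$

## 4. Examples

We first return to the model of [1, Theorem 3.7]. Here $K=2$, $n=1$, $m_1=0$, and $m_2$ is the indicator of the first coordinate of each string. The noise entries are i.i.d., equal to $N>0$ with probability $p$ and to $0$ otherwise. Thus
$$\theta(r)=3p(1-p)\min(1,N^4/r^2).$$

**Corollary 4.1.** *Let $k,l\to\infty$ and $p\to0$. The rules $c=1$ and $c=d$ are useless and the rule $c=d/l$ is consistent if and only if*
$$pl^2\ll d\ll l^2\qquad\text{and}\qquad p\gg\max\Big(\frac1d,\frac d{N^4l^2}\Big).\tag{10}$$

**Proof.** Each of (9) and (10) forces $N\to\infty$, and then the two are equivalent. It remains to show that (10) makes the particular choice $c=d/l$ consistent. We may assume $N\ge1$.

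On one string, the squared distance of the wrong word minus that of the right word is $W+\eta$, where $\eta$ comes from the informative coordinate and $W$ is independent of $\eta$. The variable $W/N^2$ is a sum of $l-1$ independent steps, equal to $\pm1$ with probability $p(1-p)$ each and to $0$ otherwise. Its characteristic function is nonnegative, so its largest atom is $q=\mathbb P(W=0)$. Chebyshev's inequality then gives $q\ge\kappa/\sqrt{1+pl}$.

Let $f(x)=\mathbb E\operatorname{sgn}(W+x)$. By symmetry, $f(1)\ge q$ and $|f(x)|\le\mathbb P(|W|\le|x|)$. We have $\eta=1$ with probability at least $1-3p$. Also $|\eta|\le4N^2$ always, so $|f(\eta)|\le9q$. Hence
$$\mathbb EZ_j^{a'}=\mathbb Ef(\eta)\ge(1-30p)q.$$
Hoeffding's inequality gives $\mathrm{err}(d/l)\le\exp(-\kappa k/(1+pl))\to0$. $\square$

For instance, (10) holds for $l=d^{2/3}$, $p=d^{-1/2}$ and $N=d$. In this example the outliers outnumber the informative coordinates by a factor $d^{1/6}$, whereas [1] requires them to be much rarer.

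**Remark 4.2.** The hypotheses of [1, Theorem 3.7] are $l\le d^{1/4}$ and $\max(1/d,1/(N^2l))\ll p\ll1/l$. Under them, $c=d$ is always consistent by Theorem 3.8. The proof in [1] bounds by $d^{1/3}$ the size of a set that contains all $d/l\ge d^{3/4}$ informative coordinates.

The hypotheses also allow $l=d^{1/4}$, $p=d^{-1/2}$ and $N=d^{1/6}$. Then $d\,\theta(d/l)\asymp d^{-1/3}$, so $c=1$ is consistent too. For this rule, the signal must be compared with the fluctuations of the squared distances rather than their means. The phenomenon proposed in [1] does occur, and (10) is its exact range.

Our second example identifies the noise laws that can produce this phenomenon.

**Corollary 4.3.** *Let the noise entries be i.i.d. copies of $\sigma X$, where $X$ has a fixed nondegenerate law. There are sequences $\sigma\to0$ and $k,l\to\infty$ for which segmentation is decisive if and only if $\mathbb EX^4=\infty$.*

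**Proof.** Let $D$ be the range of $J+1$ independent copies of $X$. It has a finite fourth moment exactly when $X$ does. Also $\theta\to0$ as $\sigma\to0$.

Suppose $\mathbb ED^4<\infty$. For $\sigma\le1$ we have $\theta(k)\le\sigma^4\mathbb ED^4/k^2$ and $\theta\ge\sigma^4\mathbb E\min(1,D^4)$. Thus $d\theta(k)=O(\theta l^2/d)$, which rules out (9).

Suppose $\mathbb ED^4=\infty$. For each $\sigma$, choose $k\ge1/\sigma$ so large that $k^2\theta(k)=\mathbb E\min(k^2,\sigma^4D^4)\ge1$. Put $l=\lceil k/\sqrt\theta\rceil$. Then $l^2/d=l/k\to\infty$, $\theta l^2/d\to0$ and $d\theta(k)\ge l/k\to\infty$. So (9) holds. $\square$

## 5. Conclusion

The truncated fourth moment of the noise, evaluated at the two scales $1$ and $d/l$, determines when segmentation succeeds where both extreme rules fail. A number of segments of order $d/l+\theta d$ attains the minimax error exponent up to a constant factor. A rule without parameters reaches the consistency threshold up to a factor $\log\log d$.

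Our results assume independent coordinates, a fixed dictionary size and, for the upper bounds, $\theta\le\theta_0$. Dependent features, growing dictionaries and the exact constants in the exponents remain open.
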